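# Truncation Knobs Are Channels: Tuning Top-p Can Take $(5/4)^T$ Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning top-$p$ means choosing one number, and the candidate samplers are nested, so one might expect them to share almost all of their generations. We show that in the worst case they cannot, and we determine the cost. A sampled token is a noisy comparison between the hyperparameter and a threshold chosen by the model. A model can therefore read its own decoding setting at the capacity of the resulting channel, which nesting puts in closed form. At horizon $T$ and any fixed accuracy, finding a near-best top-$p$ value in $(1/2,1)$ takes $(5/4)^Te^{\pm O(\sqrt T)}$ graded generations in the worst case, even when the model is fully known. We give the exact exponent for top-$p$, min-$p$ and epsilon sampling, on arbitrarily short intervals and at every accuracy. Two limits on the framework of Khanbayov and Kurban follow. Improving the guarantee of their grid certificate by any fixed amount can cost exponentially many generations. And on any prescribed top-$p$ grid, a logarithmic horizon is enough to prevent every way of sharing generations from saving more than a constant factor. By contrast, top-$k$ and a variant of top-$p$ that splits its boundary token can be tuned at a cost nearly linear in $T$.

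## 1 Introduction

Truncation samplers come with a knob. Top-$k$ fixes a count (Fan et al., 2018), top-$p$ a cumulative mass (Holtzman et al., 2020), epsilon sampling an absolute floor (Hewitt et al., 2022) and min-$p$ a relative one (Nguyen et al., 2025). A fair comparison has to tune each of them. Khanbayov and Kurban (2026) observed that all these rules retain nested sets of tokens. They derived a coupling under which a whole grid of samplers shares text, and a certificate, computed from one run, that bounds every accuracy gap in the grid. The certificates they measured were mostly close to one, and they concluded that samplers have to be compared by measurement.

This leaves two questions. The first is whether a better certificate or estimator could make that measurement cheap. The second is whether the answer depends on the rule. The most favorable case is a sweep of a single knob. There the settings are totally ordered, the certificate is exact, and the likelihood of any text under every setting can be read from one set of logits.

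Even this case can be exponentially hard. Suppose a model gives two tokens probabilities $\tau\ge1/2$ and $1-\tau$. Top-$p$ with setting $\theta\le\tau$ always emits the first token. With $\theta>\tau$ it emits the second with probability $1-\tau$. The token thus answers the question "is $\theta>\tau$?" with one-sided noise. The answer enters the context, so the model can use it to choose the next $\tau$. Over $T$ steps the model runs a noisy binary search and sends exponentially many settings to essentially disjoint texts. We show that the capacity of this channel gives both the lower bound and a matching algorithm.

**Contributions.** (1) We compute the Shannon and Rényi capacities of the channel from cutoff to token, and show that a single deployed knob can attain capacity (Lemma 1, Proposition 2). (2) We determine the worst-case cost of tuning top-$p$, min-$p$ and epsilon sampling, with the exact exponent in both horizon and accuracy (Theorem 3). (3) We deduce limits on certificates, on estimators for prescribed grids, and on couplings (Corollary 4, Theorem 5, Proposition 6). (4) We show that the exponential cost of top-$p$ comes from keeping its boundary token whole (Proposition 7).

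## 2 Monotone Sweeps

Fix a vocabulary of size $V\ge2$ and a horizon $T$. A *model* is a finite set of equally likely prompts together with a next-token distribution at every context. Sort that distribution as $p_{(1)}\ge\dots\ge p_{(V)}$, breaking ties by index, and put $Z_K=\sum_{i\le K}p_{(i)}$. A *prefix rule* chooses a cutoff $K$ and emits the $i$th token, $i\le K$, with probability $p_{(i)}/Z_K$.

A *monotone sweep* is a family of prefix rules, indexed by a *setting* $\theta$, whose cutoffs are ordered in the same way at every context. A *generation* is a prompt with a completion of length $T$, and $P_\theta$ is its law under setting $\theta$. An *outcome* $f$ maps generations to $[0,1]$, and $J(\theta)=\mathbb E_{P_\theta}f$. Logarithms are natural.

**Definition (Tuning).** A *tuner* knows the model but not $f$. It adaptively chooses generations to be *graded*, meaning that $f$ is revealed on them, and then returns a setting $\hat\theta$. It has accuracy $\varepsilon$ if, for every $f$,
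$$J(\hat\theta)\ge\sup_\theta J(\theta)-\varepsilon$$
with probability at least $2/3$. We write $N(T,\varepsilon)$ for the smallest grading budget that suffices on every model.

Model access is free, and the graded texts can be produced in any way. A lower bound on $N$ therefore covers all certificates, couplings, importance weights and adaptive searches.

Each sweep we study is summarized by a *profile* $0=z_0<z_1<\dots<z_n$. Up to scale, it lists the retained masses at that sweep's most informative step.

**Table 1. Three sweeps over $\theta\in(a,b)$, where $0<a<b\le1$.** Top-$p$ and epsilon sampling assume $V\ge1/a$, and epsilon sampling assumes $a<1/2$. The base $\beta_1$ is defined in Section 3.1.

| Rule | Retained tokens | Profile | Base $\beta_1$ |
|---|---|---|---|
| top-$p$ | shortest prefix with $Z_K\ge\theta$ | $(\rho,1)$, where $\rho=\max\{a,\frac12\}$ | $1+(1-\rho)\rho^{\rho/(1-\rho)}$ |
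| min-$p$ | $p_{(i)}\ge\theta p_{(1)}$ | $z_k=1+(k-1)b$ for $1\le k\le V$ | $e^{-1}\log V+O_b(1)$ |
| epsilon | top token and all $p_{(i)}\ge\theta$ | $z_k=k$ for $1\le k<1/a$ | $e^{-1}\log(1/a)+O(1)$ |

## 3 Tuning Theory

Section 3.1 measures how much one token can reveal about the setting. Section 3.2 converts that quantity into the cost of tuning, and Section 3.3 identifies rules that avoid the cost. Appendix A contains all proofs.

### 3.1 Nesting gives a closed-form capacity

For $0<r<1$ and $1<\alpha\le2$, define
$$\varphi_\alpha(r)=\left(\frac{(1-r)^\alpha}{1-r^\alpha}\right)^{1/(\alpha-1)},\qquad \varphi_1(r)=\lim_{\alpha\downarrow1}\varphi_\alpha(r)=(1-r)\,r^{r/(1-r)},$$
and set $\varphi_\alpha(0)=1$. Given a profile and $\alpha\in[1,2]$, put
$$\beta_\alpha=\sum_{i=1}^n\varphi_\alpha(z_{i-1}/z_i),\qquad q(i)=\frac{\varphi_\alpha(z_{i-1}/z_i)}{\beta_\alpha}.$$
Define the token law at cutoff $k$ and a tilted version of it, both supported on $i\le k$:
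$$W_k(i)=\frac{z_i-z_{i-1}}{z_k},\qquad \tilde W_k(i)=\frac{z_i^\alpha-z_{i-1}^\alpha}{z_k^\alpha}.$$

**Lemma 1 (Capacity of a cutoff).** *For every profile and every $\alpha\in[1,2]$:*

*(i) $W_k(i)^\alpha q(i)^{1-\alpha}=\beta_\alpha^{\alpha-1}\tilde W_k(i)$ for all $k,i$. At $\alpha=1$, also $\mathrm{KL}(W_k\|q)=\log\beta_1$ for all $k$.*

*(ii) $q=\sum_k\pi_k\tilde W_k$ for a probability vector $\pi$ with positive entries.*

These are the optimality conditions that identify $\log\beta_\alpha$ as the order-$\alpha$ Rényi capacity of $W$, and $\log\beta_1$ as its Shannon capacity. Part (i) will give the algorithm and part (ii) the hard model.

An ordinary channel code chooses a separate input at every step. A sweep has only one scalar, fixed before decoding starts. Feedback through the context makes up for this.

**Proposition 2 (A model can read its setting).** *Fix a sweep in Table 1 and $\delta<1$. There is a one-prompt model with $M\ge\beta_1^Te^{-O(\sqrt T)}$ settings $\theta_1,\dots,\theta_M$ and disjoint sets of generations $D_1,\dots,D_M$ such that $P_{\theta_j}(D_j)\ge\delta$ for every $j$.*

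### 3.2 How many generations does tuning take?

**Theorem 3 (Cost of tuning).** *Fix a sweep in Table 1, a vocabulary size and $\varepsilon_1<1$. Put*
$$\Lambda(T,\varepsilon)=\inf_{1<\alpha\le2}\Big[T\log\beta_\alpha+\frac{\alpha}{\alpha-1}\log\frac1\varepsilon\Big].$$
*There is a constant $C$ such that, for all $T\ge C$ and $0<\varepsilon\le\varepsilon_1$,*
$$\Lambda-C\sqrt T\ \le\ \log N(T,\varepsilon)\ \le\ \Lambda+C\sqrt T+\log\log(3/\varepsilon).$$
*For each fixed $\varepsilon\in(0,1)$, $N(T,\varepsilon)=\beta_1^Te^{\pm O(\sqrt T)}$. For $\varepsilon\le e^{-CT}$, the displayed bounds hold with $\log(\beta_2^T/\varepsilon^2)$ in place of $\Lambda$.*

For top-$p$ on $(1/2,1)$ we have $\beta_1=5/4$ and $\beta_2=4/3$, and two tokens suffice for the lower bound. Each profile depends on only one endpoint of the interval, so top-$p$ on $(0.95,0.9501)$ has the same exponent as on $(0.95,1)$.

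The upper bound is nonadaptive. It samples tokens from $q$, clips the importance weights, and estimates the whole curve $J$ from the logits along the sampled texts. With the profile $z_k=k$, $k\le V$, it holds for every monotone sweep of prefix rules. Min-$p$ with $b=1$ therefore has the largest possible exponent.

Khanbayov and Kurban's grid certificate $\mathrm{Sep}_T(\mathcal G)$ is the probability that the coupled narrowest and widest rules of a finite family $\mathcal G$ diverge within $T$ steps. They prove that no two members differ by more than $\mathrm{Sep}_T(\mathcal G)$ on any outcome. On a fixed model a sweep contains finitely many distinct rules, so this applies to sweeps.

**Corollary 4 (The certificate is a threshold).** *Fix a sweep $\mathcal G$ in Table 1 and $\sigma,\varepsilon\in(0,1)$. Over models with $\mathrm{Sep}_T(\mathcal G)\le\sigma$, the worst-case tuning cost is $0$ if $\varepsilon\ge\sigma$, and $\beta_1^Te^{\pm O(\sqrt T)}$ if $\varepsilon<\sigma$.*

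No subexponential amount of measurement improves the certificate's worst-case guarantee by even one percent.

The settings in Proposition 2 are chosen by the construction. The next result lets the experimenter choose them.

**Theorem 5 (Every grid can be made hard).** *Fix $b\in(1/2,1)$ and let $\beta=1+(1-b)b^{b/(1-b)}$. There is a constant $C$ with the following property. Take any $m\ge19$ distinct top-$p$ settings in $(1/2,b]$, any $\varepsilon\le3/64$ and any*
$$T\ge\frac{\log m}{\log\beta}+C\sqrt{\log m}.$$
*On some two-token model, tuning over these settings needs at least $m/(171\varepsilon^2)$ graded generations.*

Median elimination treats the settings as unrelated arms and uses $O(m/\varepsilon^2)$ generations (Even-Dar et al., 2006). Nesting therefore saves at most a constant factor on this model. The coefficient $1/\log\beta$ cannot be lowered, by Theorem 3 applied to short intervals ending at $b$.

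Coupling the whole sweep does not attain the optimal base.

**Proposition 6 (Coupling is exponentially suboptimal).** *For the top-$p$ sweep there is a model on which one draw from any coupling of all the settings contains, in expectation, at least $\frac12(2-\rho)^T$ distinct generations.*

At $\rho=1/2$ this base is $3/2$, which exceeds both $\beta_1$ and $\beta_2$.

### 3.3 From the lower bound to cheap rules

The hard model relies on a tiny change in $\theta$ moving a fixed amount of probability. Top-$p$ permits this because it keeps its last token whole. Define *exact-mass top-$p$* to emit the $i$th token with probability
$$\min\{p_{(i)},(\theta-Z_{i-1})_+\}/\theta .$$
It differs from top-$p$ only in keeping just enough of the boundary token to reach mass $\theta$.

**Proposition 7 (Two cheap knobs).** *Consider top-$k$ with $k\in[a,b]$, or exact-mass top-$p$ with $\theta\in[a,b]$, and let $B=1+T\log(b/a)$. On every model and vocabulary, $O\big(B\varepsilon^{-2}\log(2B/\varepsilon)\big)$ graded generations suffice for tuning, with an absolute implied constant.*

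**Assumptions.** All settings act on the same next-token distributions, which may contain zeros and may depend on the whole context. Outcomes are deterministic and otherwise arbitrary. Constants in Theorem 3 may depend on $a$, $b$, $V$ and $\varepsilon_1$.

## 4 What This Means for Hyperparameter Sweeps

The exponents are substantial at ordinary settings. Khanbayov and Kurban sweep top-$p$ upward from $0.70$, where $\beta_1\approx1.1305$ and $\beta_1^{256}\approx4\times10^{13}$. Starting from $0.95$ gives $\beta_1\approx1.0189$ and $\beta_1^{1024}\approx2\times10^8$. These are leading terms for worst-case models, and they are not predictions for trained ones. They show that any guarantee that a practical sweep came close to the best top-$p$ value needs an assumption about the model or the outcome.

They also qualify the practice of giving every sampler a grid of the same size. For top-$k$ and exact-mass top-$p$, $O(B/\varepsilon)$ log-spaced settings approximate the entire sweep to within $\varepsilon$ in total variation. For the three rules in Table 1, Proposition 2 shows that exponentially many may be needed.

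## 5 Related Work

**Coupled evaluation.** The closest work is Khanbayov and Kurban (2026), to whom the prefix framework, the grid coupling and the certificate are due. They bound the variance of a paired estimator and prove no lower bound over estimators. Corvelo Benz et al. (2026) reduce evaluation cost through coupled generation. Luo and Cheng (2026) prove generation and judgment lower bounds for the win rate of a single pair. Zhang et al. (2026) identify which grades are needed to reproduce a report on a fixed set of responses. To our knowledge, no superpolynomial lower bound was known for tuning one truncation hyperparameter.

**Many policies.** Lower bounds for policy search (Jia et al., 2023; Li et al., 2026) design the policy class along with the environment. Our class is a fixed, deployed, one-parameter rule. Generic upper bounds use coverability, which here is $\sum_y\max_\theta P_\theta(y)$, or second moments of importance weights (Chen et al., 2024). For top-$p$ on $(1/2,1)$ these correspond to the bases $3/2$ and $4/3$, whereas the base at fixed accuracy is $5/4$. Gupta and Roughgarden (2017) exhibited one-parameter algorithm families whose good settings fill only tiny intervals.

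Our estimator uses clipped weights (Ionides, 2008) with a Rényi moment bound, as in Papini et al. (2019). Chatterjee and Diaconis (2018) showed that relative entropy governs the sample size for a single target. Our testing argument is the standard one for bandits (Mannor and Tsitsiklis, 2004).

**Feedback coding.** The hard model runs the decoder of posterior matching (Horstein, 1963; Burnashev and Zigangirov, 1974; Shayevitz and Feder, 2011). We also borrow equalization of divergences (Muroga, 1953), greedy code construction (Feinstein, 1954) and the change of channel used above capacity (Dueck and Körner, 1979). The two stages in Theorem 5 follow noisy binary search (Ben-Or and Hassidim, 2008; Gretta and Price, 2023). Naseh et al. (2023) and Ippolito et al. (2023) recover decoding settings by querying a system from outside. What is new here is that deployed truncation rules realize these schemes inside one generation, and that the resulting rates are exactly the exponents of tuning.

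## 6 Limitations and Conclusion

**Limitations.** The lower bounds use constructed models and outcomes, and we report no experiments. Theorem 3 leaves a factor $e^{O(\sqrt T)}\log(3/\varepsilon)$ undetermined, and its small-$\varepsilon$ lower bound uses many prompts, as does Theorem 5. The hard settings are exponentially close together. With finite precision a sweep becomes a finite grid, and Theorem 5 is then the relevant statement. For other monotone rules, such as top-$n\sigma$, we give only the general upper bound. Exact-mass top-$p$ is a different sampler, and its best accuracy need not equal that of top-$p$.

**Conclusion.** The worst-case cost of tuning a truncation rule is set by how quickly a model can learn the setting from its own tokens. For top-$p$, min-$p$ and epsilon sampling that rate is a positive, explicit channel capacity, and no way of sharing generations lowers the resulting exponent.

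## References

- Ben-Or, M., Hassidim, A. (2008). The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). *FOCS*.
- Burnashev, M., Zigangirov, K. (1974). An interval estimation problem for controlled observations. *Probl. Inf. Transm.* 10.
- Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chen, Y., Pacchiano, A., Paschalidis, I. (2024). Multiple-policy evaluation via density estimation. arXiv:2404.00195.
- Corvelo Benz, N., et al. (2026). Evaluation of large language models via coupled token generation. *AISTATS*.
- Dueck, G., Körner, J. (1979). Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inf. Theory* 25.
- Even-Dar, E., Mannor, S., Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
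- Fan, A., Lewis, M., Dauphin, Y. (2018). Hierarchical neural story generation. *ACL*.
- Feinstein, A. (1954). A new basic theorem of information theory. *IRE Trans. Inf. Theory* 4.
- Gretta, L., Price, E. (2023). Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.
- Gupta, R., Roughgarden, T. (2017). A PAC approach to application-specific algorithm selection. *SIAM J. Comput.* 46.
- Hewitt, J., Manning, C., Liang, P. (2022). Truncation sampling as language model desmoothing. *Findings of EMNLP*.
- Holtzman, A., et al. (2020). The curious case of neural text degeneration. *ICLR*.
- Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory* 9.
- Ionides, E. (2008). Truncated importance sampling. *J. Comput. Graph. Stat.* 17.
- Ippolito, D., et al. (2023). Reverse-engineering decoding strategies given blackbox access to a language generation system. *INLG*.
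- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- Khanbayov, R., Kurban, H. (2026). Truncation samplers are nested: Comparing decoding rules is a measurement problem. arXiv:2610.15570.
- Li, G., Liang, Y., Shan, H., Wang, X., Chen, Z., Xin, J. (2026). When is online policy learning sample-efficient? arXiv:2612.24588.
- Luo, D., Cheng, W. (2026). The cost of comparing coupled generators for LLM-as-a-judge evaluation. arXiv:2612.30229.
- Mannor, S., Tsitsiklis, J. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.
- Muroga, S. (1953). On the capacity of a discrete channel I. *J. Phys. Soc. Japan* 8.
- Naseh, A., Krishna, K., Iyyer, M., Houmansadr, A. (2023). Stealing the decoding algorithms of language models. *CCS*.
- Nguyen, M., et al. (2025). Turning up the heat: Min-p sampling for creative and coherent LLM outputs. *ICLR*.
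- Papini, M., Metelli, A., Lupo, L., Restelli, M. (2019). Optimistic policy optimization via multiple importance sampling. *ICML*.
- Shayevitz, O., Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory* 57.
- Zhang, H., et al. (2026). Scoring what matters: Exact feedback reduction for language model comparison. arXiv:2611.31931.

## Appendix A: Proofs

Throughout, $s=(\alpha-1)/\alpha$, $\ell=\log(1/\varepsilon)$, $\alpha_0=1+T^{-1/2}$ and $[n]=\{1,\dots,n\}$.

### A.1 The channel

**Lemma 1.** Put $d_i=z_i-z_{i-1}$ and $v_i=z_i^\alpha-z_{i-1}^\alpha$. For $\alpha>1$ we have $\varphi_\alpha(z_{i-1}/z_i)^{\alpha-1}=d_i^\alpha/v_i$, which gives the identity in (i). At $\alpha=1$ the identity is trivial. Summing it over $i$ gives
$$\frac1{\alpha-1}\log\sum_iW_k(i)^\alpha q(i)^{1-\alpha}=\log\beta_\alpha,$$
and letting $\alpha\downarrow1$ gives the KL statement.

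For (ii), let $h_i=q(i)/v_i$. Then
$$\beta_\alpha h_i=(v_i/d_i)^{-1/s}\quad(\alpha>1),\qquad \beta_1h_i=\exp\Big(-\frac{z_i\log z_i-z_{i-1}\log z_{i-1}}{d_i}\Big)\quad(\alpha=1).$$
Successive chord slopes of the strictly convex functions $z^\alpha$ and $z\log z$ increase. Hence $h_1>\dots>h_n>h_{n+1}:=0$. Set $\pi_k=z_k^\alpha(h_k-h_{k+1})>0$. Telescoping gives $\sum_k\pi_k\tilde W_k(i)=v_ih_i=q(i)$, and summing over $i$ gives $\sum_k\pi_k=1$. $\square$

**Three facts used below.** Let $I_\alpha=\sum_k\pi_k\mathrm{KL}(\tilde W_k\|q)$.

(F1) For $\alpha>1$, $\varphi_\alpha$ is decreasing and $\varphi_\alpha(r)\le1-r\le\log(1/r)$. Indeed, $(\alpha-1)\log\varphi_\alpha(r)$ has derivative $\alpha(r^{\alpha-1}-1)/[(1-r)(1-r^\alpha)]<0$, and $1-r^\alpha\ge1-r$.

(F2) Both $\log\beta_\alpha$ and $I_\alpha$ are Lipschitz on $[1,2]$. Indeed,
$$\log\varphi_\alpha(r)=\log(1-r)-\frac{\log(1-r^\alpha)-\log(1-r)}{\alpha-1}$$
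has a removable singularity at $\alpha=1$, so all the quantities involved are smooth. Also $\min_\alpha\beta_\alpha>1$ when $n\ge2$.

(F3) $I_\alpha\ge\log\beta_\alpha$, with equality at $\alpha=1$. For $\alpha>1$, Lemma 1(i) gives $\log(\tilde W_k/W_k)=s\big(\log(\tilde W_k/q)-\log\beta_\alpha\big)$, and the left side has nonnegative mean under $\tilde W_k$. The case $\alpha=1$ is part of Lemma 1(i).

### A.2 The hard model

A *threshold tree* assigns numbers $0=\tau_0<\tau_1<\dots<\tau_n=1$ to each string $y$ over $[n]$ of length less than $T$. For $u\in(0,1]$, let $k_y(u)$ be the index $k$ with $\tau_{k-1}<u\le\tau_k$ at node $y$. Call $u$ *generic* if it equals no threshold in the tree. Define a law on $[n]^T$ by
$$R_u(y)=\prod_{t\le T}W_{k_{y_{<t}}(u)}(y_t),$$
and define $\tilde R_u$ in the same way from $\tilde W$.

**Lemma A1 (Realization).** *Fix a sweep in Table 1 and a threshold tree for its profile. For small $\lambda>0$ there are a one-prompt model and settings $\theta(u)\in(a,b)$ such that $P_{\theta(u)}\to R_u$ as $\lambda\to0$, for every generic $u$.*

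*Proof.* At a node with thresholds $\tau_k$, use the following next-token distribution. Unlisted tokens have probability zero, and contexts outside the tree are arbitrary.

- *Top-$p$, $a\ge1/2$.* Take $\theta(u)=a+\lambda u$, $p_1=a+\lambda\tau_1$ and $p_2=1-p_1$.
- *Top-$p$, $a<1/2$.* Take $\theta(u)=a+\lambda u$ and $p_1=p_2=a+\lambda\tau_1$. Spread the remainder evenly over the other $V-2$ tokens. Each receives at most $p_1$ because $Va\ge1$, and $p_1+p_2\ge\theta(u)$ for small $\lambda$.
- *Min-$p$.* Take $\theta(u)=b-\lambda u$ and $p\propto(1,\,b-\lambda\tau_1,\dots,b-\lambda\tau_{n-1})$.
- *Epsilon sampling.* Take $\theta(u)=a+\lambda(1-u)$ and $p_i=a+\lambda(1-\tau_{i-1})$ for $i\le n$. Give the remainder to token $n+1$. Since $0<1-na\le a$, it lies in $(0,a)$ for small $\lambda$.

In each case a generic $u$ retains exactly the tokens $1,\dots,k_y(u)$. As $\lambda\to0$, the first $n$ probabilities become proportional to $z_i-z_{i-1}$, so the token law tends to $W_{k_y(u)}$. $\square$

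**Lemma A2 (Packing).** *Fix a sweep in Table 1 and $\eta\in(0,1/3)$. There is a constant $c>0$ such that the following holds for all $T$ and all $\alpha\in[1,2]$, with $H_\alpha=T(I_\alpha-\log\beta_\alpha)+c\sqrt T$. Some one-prompt model has $M$ settings $\theta_j$ and disjoint sets $D_j$ with*
$$M\ge\eta\,\beta_\alpha^T\,e^{H_\alpha-2c\sqrt T},\qquad P_{\theta_j}(D_j)\ge\delta_\alpha:=(1-3\eta)e^{-sH_\alpha}.$$

*Proof. Step 1: the tree.* Attach a probability density $w_y$ on $(0,1]$ to each node, starting from $w_\emptyset=1$. Choose the thresholds at $y$ so that $\int_{\tau_{k-1}}^{\tau_k}w_y=\pi_k$. They are strictly increasing because every $\pi_k$ is positive. Put
$$w_{yi}(u)=w_y(u)\,\tilde W_{k_y(u)}(i)/q(i).$$
This is again a density, by Lemma 1(ii). Writing $q(y)=\prod_tq(y_t)$, for $y\in[n]^T$ we obtain
$$w_y(u)=\tilde R_u(y)/q(y),\qquad \int_0^1\tilde R_u(y)\,du=q(y).\tag{1}$$

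*Step 2: concentration.* Draw $u$ uniformly and then $Y\sim\tilde R_u$. Let $\nu_{ki}$ count the steps with cutoff $k$ and token $i$, and let $\nu_k=\sum_i\nu_{ki}$.

Given $u$, the quantity $\nu_{ki}-\nu_k\tilde W_k(i)$ is a sum of $T$ martingale differences bounded by $1$. Its $L^2$ norm is therefore at most $\sqrt T$. By (1), the tokens of $Y$ are marginally independent with law $q$, so $\sum_k\nu_{ki}-Tq(i)$ also has norm at most $\sqrt T$. With Lemma 1(ii), these give
$$\Big\|\sum_k(\nu_k-T\pi_k)\tilde W_k(i)\Big\|_2\le(n+1)\sqrt T\quad\text{for each }i.$$
The matrix $\tilde W$ is triangular with positive diagonal and is continuous in $\alpha$, so its inverse is uniformly bounded on $[1,2]$. Hence $\nu_k-T\pi_k$, and then $\nu_{ki}-T\pi_k\tilde W_k(i)$, have norm $O(\sqrt T)$.

Now $\log w_Y(u)=\sum_{i\le k}\nu_{ki}\log(\tilde W_k(i)/q(i))$. By Chebyshev's inequality there is a $c$, independent of $\alpha$ and $T$, for which the sets
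$$G_u=\{y:|\log w_y(u)-TI_\alpha|\le c\sqrt T\}$$
satisfy $\int_0^1\tilde R_u(G_u)\,du\ge1-\eta$.

*Step 3: greedy selection.* Start with $F=\emptyset$. While some generic $u$ has $\tilde R_u(G_u\setminus F)\ge1-2\eta$, record $u_j=u$ and $D_j=G_u\setminus F$, and add $D_j$ to $F$. The process stops because $[n]^T$ is finite.

At that point $\tilde R_u(G_u)\le1-2\eta+\tilde R_u(F)$ for every generic $u$. Integrating and using (1) gives $q(F)\ge\eta$. Since $D_j\subseteq G_{u_j}$, (1) also gives $q(D_j)\le e^{-TI_\alpha+c\sqrt T}$. Thus $M\ge\eta e^{TI_\alpha-c\sqrt T}$, which is the claimed bound.

*Step 4: removing the tilt.* Multiplying Lemma 1(i) along a path $y\in G_u$ gives
$$R_u(y)=\tilde R_u(y)\big(\beta_\alpha^T/w_y(u)\big)^s\ge\tilde R_u(y)e^{-sH_\alpha}.$$
So $R_{u_j}(D_j)\ge(1-2\eta)e^{-sH_\alpha}>\delta_\alpha$. Apply Lemma A1 to the finitely many $u_j$, with $\lambda$ small enough. $\square$

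**Proposition 2.** Take $\alpha=1$ and $1-3\eta\ge\delta$ in Lemma A2. Then $s=0$, and $H_1=c\sqrt T$ by (F3). $\square$

### A.3 The lower bound

**Lemma A3 (Disjoint sets force grading).** *Suppose a model has $M$ settings $\theta_j$ and disjoint sets of generations $D_j$ with $P_{\theta_j}(D_j)\ge\delta$.*

*(a) If $\delta>\varepsilon$, tuning needs at least $2M/3-1/(\delta-\varepsilon)$ grades.*

*(b) If $\delta\ge16\varepsilon$ and $M\delta\ge14$, then after each prompt is replaced by sufficiently many identical copies, tuning needs at least $M\delta^2/(96\varepsilon^2)$ grades.*

*Proof.* Let $N$ be the budget of a tuner with accuracy $\varepsilon$.

(a) Fix the tuner's randomness and answer every query with $0$. The queries meet at most $N$ of the sets. The output satisfies $P_{\hat\theta}(D_j)\ge\delta-\varepsilon$ for at most $1/(\delta-\varepsilon)$ indices. For every remaining $j$, the run on $f=\mathbf 1_{D_j}$ is identical and fails. Averaging over the randomness gives $2M/3\le N+1/(\delta-\varepsilon)$.

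(b) Put $\gamma=4\varepsilon/\delta\le1/4$. Under $\mathbb P_0$, let the values of $f$ be independent fair bits. Under $\mathbb P_j$, raise their mean to $1/2+\gamma$ on all copies of $D_j$.

With enough copies, the following holds with $\mathbb P_j$-probability at least $0.99$: for every generation, the average of $f$ over its copies is within $\varepsilon/2$ of its mean. In that case
$$|J(\theta)-\tfrac12-\gamma P_\theta(D_j)|\le\varepsilon/2\quad\text{for all }\theta,$$
and success implies the event $A_j=\{P_{\hat\theta}(D_j)\ge\delta/2\}$. So $\mathbb P_j(A_j)\ge0.65$. At most $2/\delta$ of these events hold at once, so the average of $\mathbb P_0(A_j)$ is at most $2/(M\delta)<0.15$. The laws of the tuner's transcript under $\mathbb P_0$ and $\mathbb P_j$ are therefore at average total variation distance at least $1/2$.

We may assume that no query is repeated. Let $N_j$ count the queries in copies of $D_j$, so $\sum_jN_j\le N$. By the chain rule, the transcript laws satisfy
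$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0N_j\le3\gamma^2\,\mathbb E_0N_j.$$
Pinsker's and Jensen's inequalities give $\frac12\le\sqrt{3\gamma^2N/(2M)}$. Thus $N\ge M/(6\gamma^2)=M\delta^2/(96\varepsilon^2)$. $\square$

**Theorem 3, lower bound.** Apply Lemma A2 with $1-3\eta>\varepsilon_1$. At $\alpha=1$, Lemma A3(a) gives, for large $T$ and every $\varepsilon\le\varepsilon_1$,
$$\log N\ge T\log\beta_1-O(\sqrt T).\tag{2}$$
By (F3), $H_\alpha\ge0$. Hence $M\delta_\alpha\ge\eta(1-3\eta)\beta_\alpha^Te^{-2c\sqrt T}\ge14$ for large $T$, uniformly in $\alpha$. Lemma A3(b) is thus available whenever $\delta_\alpha\ge16\varepsilon$. At least one of the following three cases holds.

*Case 1: $\delta_2\ge16\varepsilon$.* At $\alpha=2$ we have $s=1/2$, so $H_2$ cancels in $M\delta_2^2$. Therefore
$$\log N\ge T\log\beta_2+2\ell-O(\sqrt T)\ge\Lambda-O(\sqrt T).$$
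Since $H_2=O(T)$, this case includes all $\varepsilon\le e^{-CT}$ when $C$ is large.

*Case 2: $\delta_2<16\varepsilon\le\delta_{\alpha_0}$.* By continuity, $\delta_\alpha=16\varepsilon$ for some $\alpha\in[\alpha_0,2]$. There $1/s\le1+\sqrt T$, so $H_\alpha\ge\ell/s-O(\sqrt T)$. Lemma A3(b) gives $N\ge M$, and so
$$\log N\ge T\log\beta_\alpha+\ell/s-O(\sqrt T)\ge\Lambda-O(\sqrt T).$$

*Case 3: $\delta_{\alpha_0}<16\varepsilon$.* At $\alpha=\alpha_0$ this gives $\ell/s\le H_{\alpha_0}+O(\sqrt T)$. By (F2) and (F3), $H_{\alpha_0}=O(\sqrt T)$ and $T\log\beta_{\alpha_0}\le T\log\beta_1+O(\sqrt T)$. Hence $\Lambda\le T\log\beta_1+O(\sqrt T)$, and (2) completes the proof. $\square$

### A.4 The upper bound

**Lemma A4 (One sample for a whole sweep).** *Let $1<\alpha\le2$ and $B\ge1$. Suppose a law $Q$ on generations dominates every $P_\theta$ in a monotone sweep, and $\mathbb E_Q(P_\theta/Q)^\alpha\le B^{\alpha-1}$ for all $\theta$. Put $\Gamma=B(12/\varepsilon)^{1/s}$. Then $O(\Gamma\log\Gamma)$ graded draws from $Q$ estimate every $J(\theta)$ simultaneously to within $\varepsilon/2$, with probability at least $2/3$.*

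*Proof.* Put $\xi=\varepsilon/12$ and $L=B\xi^{-1/(\alpha-1)}$, so that $\Gamma=L/\xi$. Estimate $J(\theta)$ by the sample mean $\hat J(\theta)$ of
$$g_\theta=f\cdot\min\{P_\theta/Q,\,L\}.$$
The moment bound gives $\mathbb E_Q(P_\theta/Q-L)_+\le L^{1-\alpha}B^{\alpha-1}=\xi$ and $\mathbb E_Qg_\theta^2\le L^{2-\alpha}B^{\alpha-1}=L\xi$. Consequently, for every event $E$,
$$J(\theta)-\xi\le\mathbb E_Qg_\theta\le J(\theta),\qquad P_\theta(E)\le LQ(E)+\xi.\tag{3}$$

If $\theta$ is narrower than $\theta'$, then $\operatorname{supp}P_\theta\subseteq\operatorname{supp}P_{\theta'}$, and $P_{\theta'}\le P_\theta$ on the smaller support. Their total variation distance is therefore $P_{\theta'}(\operatorname{supp}P_{\theta'}\setminus\operatorname{supp}P_\theta)$.

Group the finitely many distinct laws by the value of $\lfloor\Gamma\,Q(\operatorname{supp}P_\theta)\rfloor$. There are at most $\Gamma+1$ groups. In one group, let $\theta^-$ and $\theta^+$ be the narrowest and widest members, and put $E=\operatorname{supp}P_{\theta^+}\setminus\operatorname{supp}P_{\theta^-}$. Then $LQ(E)\le\xi$. By (3), any two members are within $2\xi$ in total variation. Every member also satisfies, pointwise,
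$$g_{\theta^+}-L\mathbf 1_E\ \le\ g_\theta\ \le\ g_{\theta^-}+L\mathbf 1_E.\tag{4}$$

The three functions $g_{\theta^-}$, $g_{\theta^+}$ and $L\mathbf 1_E$ take values in $[0,L]$ and have second moment at most $L\xi$. By Bernstein's inequality, each sample mean over $N$ draws is within $\xi$ of its expectation except with probability $2e^{-3N/(8\Gamma)}$. For $N\ge\frac83\Gamma\log(18(\Gamma+1))$, this holds in all groups at once with probability at least $2/3$. Then (3) and (4) give $J(\theta)-6\xi\le\hat J(\theta)\le J(\theta)+5\xi$ for every $\theta$. $\square$

**Theorem 3, upper bound.** We first build a proposal for a subinterval of settings, which we call a *window*. Draw the prompt uniformly. At each context, let $K^-$ and $K^+$ be the smallest and largest cutoffs used in the window. Sample from the law $q$ of Lemma 1 for the profile $(Z_{K^-},Z_{K^-+1},\dots,Z_{K^+})$. Its first symbol stands for the block of the top $K^-$ tokens, which we split in proportion to $p$.

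The split preserves likelihood ratios. By Lemma 1(i), the one-step likelihood ratio of every setting in the window has $\alpha$th moment $\bar\beta^{\alpha-1}$, where
$$\bar\beta=1+\sum_{K^-<k\le K^+}\varphi_\alpha(Z_{k-1}/Z_k).$$
Conditioning step by step bounds the moment for a whole generation by $(\max\bar\beta)^{(\alpha-1)T}$, with the maximum taken over contexts. We now bound $\bar\beta$ using (F1).

*Epsilon sampling.* Use one window. Sorting gives $Z_{k-1}/Z_k\ge(k-1)/k$. A retained token of rank $k\ge2$ has $p_{(k)}>a$, so $k<1/a$. Thus $\bar\beta\le\beta_\alpha$. The same argument with $k\le V$, ignoring tokens of probability zero, covers every monotone sweep.

*Min-$p$.* Use one window. A token of rank $k>K^-$ is dropped by some setting, so $p_{(k)}<b\,p_{(1)}$. Hence $Z_{k-1}\ge(1/b+k-2)p_{(k)}$, which is equivalent to $Z_{k-1}/Z_k\ge z_{k-1}/z_k$. Thus $\bar\beta\le\beta_\alpha$.

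*Top-$p$.* Divide $(a,b)$ into $T$ windows, each with endpoint ratio $(b/a)^{1/T}$. If $K^-=K^+$ then $\bar\beta=1$, so suppose $K^-<K^+$. The mass $Z_{K^-}$ is at least the window's left endpoint, and $Z_{K^+-1}$ is below its right endpoint. The terms with $k<K^+$ therefore sum to at most
$$\log(Z_{K^+-1}/Z_{K^-})\le T^{-1}\log(b/a).$$
The last ratio $Z_{K^+-1}/Z_{K^+}$ is at least $a$, and by sorting it is at least $1/2$. Its term is thus at most $\varphi_\alpha(\rho)$. Hence $\bar\beta\le\beta_\alpha+T^{-1}\log(b/a)\le\beta_\alpha(b/a)^{1/T}$. Let $Q$ be the uniform mixture of the $T$ proposals. It is at least $1/T$ times each of them, so mixing multiplies the moment bound by at most $T^{\alpha-1}$.

In all three cases Lemma A4 applies with $B=T(b/a)\beta_\alpha^T$, and a maximizer of $\hat J$ has accuracy $\varepsilon$.

By (F2), restricting the infimum in $\Lambda$ to $[\alpha_0,2]$ increases it by at most $O(\sqrt T)$. On that range $1/s\le1+\sqrt T$, so some $\alpha$ has $\log\Gamma\le\Lambda+O(\sqrt T)$. Since $\Lambda\le T\log\beta_2+2\ell$, we also have $\log\log\Gamma\le O(\log T)+\log\log(3/\varepsilon)$. This proves the upper bound.

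For fixed $\varepsilon$, choosing $\alpha=\alpha_0$ gives $\Lambda\le T\log\beta_1+O(\sqrt T)$, which matches (2). For $\varepsilon\le e^{-CT}$, choosing $\alpha=2$ matches Case 1. $\square$

### A.5 Certificates, grids, couplings and cheap rules

**Corollary 4.** If $\varepsilon\ge\sigma$, the certificate shows that every setting is acceptable. Otherwise choose a rational $\sigma'\in(\varepsilon,\sigma]$ and $\delta\in(\varepsilon/\sigma',1)$. Put the model of Proposition 2 on a fraction $\sigma'$ of the prompts. On the other prompts, give one token probability $1$ at every step. All settings agree there, so $\mathrm{Sep}_T(\mathcal G)\le\sigma'$.

The sets $D_j$, taken over the prompts of the first kind, have $P_{\theta_j}$-probability at least $\sigma'\delta>\varepsilon$. Lemma A3(a) gives the lower bound, and Theorem 3 gives the upper bound. $\square$

**Theorem 5.** Write the grid as $\theta_1<\dots<\theta_m$ and put $\theta_0=1/2$. A *test at $h$* is a step with next-token distribution $(\theta_h,1-\theta_h)$. Settings $j\le h$ emit token 1. Settings $j>h$ emit token 2 with probability $1-\theta_h\ge1-b$.

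*Stage 1: a short list.* Take the tree from Step 1 of Lemma A2, with $\alpha=1$, profile $(b,1)$ and depth $T_1$. Put $u_j=(j-\frac12)/m$. At a node with threshold $\tau_1$, let the model test at $h=|\{j:u_j\le\tau_1\}|$.

Under setting $j$, consider the increments of $\log w_y(u_j)$ along the generated path. If $u_j\le\tau_1$, the increment is $\log(1/q(1))=\log\beta$. Otherwise it is $\log(W_2(i)/q(i))$, where $i$ is the emitted token. By Lemma 1(ii) this is negative for $i=1$ and positive for $i=2$. Token 2 is at least as likely as under $W_2$, so the conditional mean is at least $\mathrm{KL}(W_2\|q)=\log\beta$.

The increments are bounded in terms of $b$. Apply Chebyshev's inequality to their martingale part. For some $T_1=\log m/\log\beta+O(\sqrt{\log m})$, we get $w_Y(u_j)>m$ with probability at least $0.9$.

On that event, some threshold on the path lies in the open interval $((j-1)/m,\,j/m)$. Otherwise $w_Y$ would be constant there and would have integral greater than $1$. So $j$ belongs to the list of indices whose intervals contain a threshold on the path. This list is determined by the text and has at most $T_1$ entries.

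*Stage 2: searching the list.* The model now runs binary search on the list, with at most $d=\lceil\log_2T_1\rceil$ comparisons. It decides whether $j>h$ by testing at $h$ a total of $r$ times, and answers yes if token 2 appears. Choose the least $r$ with $b^r\le1/(10d)$. Given that $j$ is on the list, the search fails with probability at most $0.1$. It takes $dr=O(\sqrt{\log m})$ steps. Any remaining steps are deterministic.

Let $D_j$ be the set of texts on which the search returns $j$. These sets are disjoint, and $P_{\theta_j}(D_j)\ge3/4$. Lemma A3(b) with $M=m$ and $\delta=3/4$ gives the claim. $\square$

**Proposition 6.** Use the threshold tree of ordinary bisection, where token 1 moves to the left half of the current interval and token 2 to the right half. For $y\in\{1,2\}^T$, let $u_y$ be the midpoint of its final interval. This point is generic, and its cutoff at step $t$ along $y$ is $y_t$. Hence $R_{u_y}(y)=(1-\rho)^{|\{t:y_t=2\}|}$, and these values sum to $(2-\rho)^T$.

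By Lemma A1, some model has $\sum_y\max_\theta P_\theta(y)\ge\frac12(2-\rho)^T$. Under any coupling, $y$ appears among the outputs with probability at least $\max_\theta P_\theta(y)$. Summing over $y$ gives the claim. $\square$

**Proposition 7.** Write $\theta$ for the setting of either rule. For $\theta\le\theta'$, every token probability under $\theta$ is at most $\theta'/\theta$ times its probability under $\theta'$. For top-$k$ this holds because $Z_k/k$ is nonincreasing. For exact-mass top-$p$ it holds because the numerator in the definition is nondecreasing in $\theta$. Thus
$$P_\theta\le(\theta'/\theta)^TP_{\theta'},\qquad \mathrm{TV}(P_\theta,P_{\theta'})\le1-(\theta/\theta')^T\le T\log(\theta'/\theta).$$

Group the settings by $\lfloor T\log(\theta/a)\rfloor$, which gives at most $B$ groups. Let $Q$ be the uniform mixture of the laws at the groups' suprema. Then $P_\theta\le eBQ$ for every $\theta$. The variable $fP_\theta/Q$ has mean $J(\theta)$ under $Q$, lies in $[0,eB]$ and has variance at most $eB$.

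By the total variation bound, some $O(B/\varepsilon)$ settings approximate every law in the sweep to within $\varepsilon/3$. By Bernstein's inequality and a union bound, $O(B\varepsilon^{-2}\log(2B/\varepsilon))$ draws from $Q$ estimate all their values to within $\varepsilon/3$, with probability at least $2/3$. Return the one with the largest estimate. $\square$
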